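# Non-Uniformly Terminating Chase for Sticky TGDs: From Polynomial Size to $\Pi^1_1$-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Stickiness is one of the two main syntactic conditions that make query answering under tuple-generating dependencies (TGDs) decidable. We study non-uniform chase termination for sticky sets of constant-free TGDs: are all fair chase derivations of a given database finite, and how large can their results be?

For the restricted chase we show that this problem is $\Pi^1_1$-complete, and thus as hard as for arbitrary TGDs. This holds for a fixed set without any joins, which consists of one Cartesian product and of simple linear TGDs with at most two head atoms. For another fixed set of this form, the size of the terminating chase has no computable bound.

The second head atom is necessary. For single-head sticky sets, termination is equivalent to a computable, database-independent bound on the depth of terms. The result then has polynomial size in the database, and the problem is decidable and coNP-complete in data complexity. For the semi-oblivious chase, such bounds hold for all sticky sets, and the data complexity is in $\mathrm{AC}_0$.

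## 1 Introduction

The chase extends a database with the atoms that a set of TGDs demands, and invents nulls for the existentially quantified variables. If it stops, it has built a universal model, on which conjunctive queries can be evaluated directly [6, 8]. Whether it stops is undecidable, both when we ask about all databases (*uniform* termination [11]) and when we ask about a given one (*non-uniform* termination [6]). Attention has therefore turned to guarded and to sticky TGDs, for which query answering is decidable.

For these two paradigms there is a series of positive results. Uniform termination of the *semi-oblivious* chase is decidable for guarded [1] and for sticky sets [3]. The *restricted* chase, which applies a TGD only when it is violated, is harder to analyse because the order of the steps matters. Its uniform termination is decidable for single-head linear [15], guarded and sticky sets [12], and for multi-head linear sets [10]. The multi-head sticky case was posed in [12], and is still listed as open in [14].

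On the negative side, Carral, Gerlach, Larroque and Thomazo [5] showed that restricted chase termination is $\Pi^1_1$-complete for arbitrary TGDs. Larroque and Manière [14] designed a special class with decidable query answering and undecidable termination. Both reductions depend on joins in rule bodies.

Calautti, Gottlob and Pieris [2] studied the non-uniform problem for guarded TGDs and the semi-oblivious chase. They proved that a finite chase has terms of database-independent depth and has linear size, and they derived tight complexity bounds. They also proposed extending this kind of analysis to the restricted chase. We take up their two questions for a database $D$ and a *sticky* set $\Sigma$, and for both versions of the chase:

1. If the chase of $D$ w.r.t. $\Sigma$ terminates, how large can its result be?
2. Is termination decidable, and what is its data complexity?

**Summary of Contributions.** Termination always means that *every* fair derivation is finite, and TGDs are constant-free.

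MAIN RESULTS. *For sticky sets of TGDs, non-uniform termination behaves as follows.*

| Chase | Head atoms | Size of a terminating chase | Data complexity |
|---|---|---|---|
| restricted | at most two, or any number | no computable bound | $\Pi^1_1$-complete |
| restricted | one | polynomial in $D$ | coNP-complete |
| semi-oblivious | any number | polynomial in $D$ | in $\mathrm{AC}_0$ |

*In the last two rows, the problem is also decidable when $\Sigma$ is part of the input.*

The first row is our main finding. Query answering under a fixed sticky set is in $\mathrm{AC}_0$ [4], yet termination of its restricted chase need not be arithmetical. The lower bound uses TGDs in which no body repeats a variable. The idea is that the restricted chase can test that an atom is *absent*. We force a derivation to record the inequalities between its nulls, so that an absence test acts as a join.

The lower bound extends to Datalog-first derivations, and to uniform termination over a designated source schema. We do not settle uniform termination of multi-head sticky sets over all databases of the full schema.

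Our proofs use some earlier ideas. A dummy term that satisfies rule heads comes from the emergency brake of [13], and the use of fairness to express recurrence comes from [5]. Our upper bounds follow a path of atoms along which nulls are relayed, as in [3] and in the caterpillars of [12]. In [12], the remaining body atoms along the path can be placed in a database of one's choice. Here they must be derived from $D$, and this is the main difficulty.

## 2 Preliminaries

We follow the notation of [2], and write $[n]$ for $\{1,\dots,n\}$.

**Instances and TGDs.** An *instance* is a set of atoms whose arguments, called *terms*, are constants or nulls. A *database* is a finite instance without nulls. A TGD $\sigma$ is a constant-free sentence $\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$, where $\mathsf{body}(\sigma)=\phi$ and $\mathsf{head}(\sigma)=\psi$ are non-empty conjunctions of atoms. Its *frontier* is $\mathsf{fr}(\sigma)=\bar x$. It is *full* if $\bar z$ is empty, *single-head* if $\psi$ is one atom, and *simple linear* if $\phi$ is one atom without repeated variables.

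Sets of TGDs are finite, and different TGDs are regarded as having disjoint variables. We write $\mathsf{sch}(\Sigma)$ for the predicates of $\Sigma$, and $\mathsf{ar}(\Sigma)$ for their maximum arity. We consider only databases over $\mathsf{sch}(\Sigma)$, since the chase never uses other facts.

**Stickiness [4, 12].** The *marked* variables of $\Sigma$ form the least set with the following property. A variable $x$ of $\mathsf{body}(\sigma)$ is marked whenever $\mathsf{head}(\sigma)$ has an atom $R(\bar u)$ such that

- $x$ does not occur in $\bar u$, or
- some TGD of $\Sigma$ has a body atom $R(\bar v)$ in which $v_i$ is marked for every $i$ with $u_i=x$.

The set $\Sigma$ is *sticky* if no marked variable occurs twice in a body. We write $\mathsf S$ for the class of sticky sets, and $\mathsf S_1$ for its single-head members.

The class $\mathsf{SL}^{\times}$ contains the sets that consist of simple linear TGDs with at most two head atoms, together with one TGD $P(\bar x),Q(\bar y)\to R(\bar x,\bar y)$ in which the variables $\bar x,\bar y$ are pairwise distinct. No body of such a set repeats a variable, so $\mathsf{SL}^{\times}\subseteq\mathsf S$.

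## 3 The Restricted Chase Procedure

**Definition 3.1.** A *trigger* on an instance $I$ is a pair $(\sigma,h)$ with $h(\mathsf{body}(\sigma))\subseteq I$. It is *active* if no assignment that agrees with $h$ on $\mathsf{fr}(\sigma)$ maps $\mathsf{head}(\sigma)$ into $I$. To *apply* it, we extend $h$ by distinct fresh nulls for the existential variables, and add $h(\mathsf{head}(\sigma))$ to $I$.

**Definition 3.2.** A *derivation* of $D$ w.r.t. $\Sigma$ is a finite or infinite sequence $D=I_0,I_1,\dots$, where $I_{i+1}$ arises by applying a trigger, with a TGD of $\Sigma$, that is active on $I_i$. Its *result* is $\bigcup_i I_i$. It is *valid* (or fair) if every trigger that is active on some $I_i$ is inactive on a later $I_j$.

In a derivation, constants have *depth* 0. A null invented by $(\sigma,h)$ has depth one more than the largest depth in $h(\mathsf{fr}(\sigma))$, and depth 1 if the frontier is empty.

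The *semi-oblivious* chase applies each TGD exactly once for each tuple of frontier values that occurs in a trigger, whether or not the trigger is active. Its result $\mathsf{chase}(D,\Sigma)$ is unique up to the names of nulls, and depth is defined in the same way.

**Non-Uniform Chase Termination.** Let $\mathsf{CT}^{\mathsf r}_D$ be the class of sets $\Sigma$ such that all valid derivations of $D$ w.r.t. $\Sigma$ are finite. For a class $\mathsf C$, we consider:

> PROBLEM: $\mathsf{ChTrm}^{\mathsf r}(\mathsf C)$
>
> INPUT: A database $D$ and a set $\Sigma\in\mathsf C$.
>
> QUESTION: Does $\Sigma$ belong to $\mathsf{CT}^{\mathsf r}_D$?

The problem $\mathsf{ChTrm}^{\mathsf{so}}(\mathsf C)$ asks instead whether $\mathsf{chase}(D,\Sigma)$ is finite. *Data complexity* refers to a fixed $\Sigma$. We use the following result.

**Theorem 3.3 (Fairness Theorem [12, Theorem 4.1]).** *Let $\Sigma$ be a set of single-head TGDs. If $D$ has an infinite derivation w.r.t. $\Sigma$, then it has an infinite valid one.*

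## 4 Multi-Head Sticky TGDs

In this section we prove the following two theorems.

**Theorem 4.1.** *There is a set $\Sigma^\star\in\mathsf{SL}^{\times}$ such that $\{D\mid\Sigma^\star\in\mathsf{CT}^{\mathsf r}_D\}$ is $\Pi^1_1$-complete. The problem $\mathsf{ChTrm}^{\mathsf r}(\mathsf S)$ is $\Pi^1_1$-complete as well.*

**Theorem 4.2.** *There is a set $\Sigma^\dagger\in\mathsf{SL}^{\times}$ with the following property. For every computable function $g$ from databases to $\mathbb N$, there is a database $D$ such that all derivations of $D$ w.r.t. $\Sigma^\dagger$, valid or not, are finite, and some valid derivation produces more than $g(D)$ atoms.*

We simulate queue automata by machines that have only absence tests, and then simulate these machines by the chase.

**Queue Automata.** A *queue automaton* $\mathcal A$ has a finite alphabet $\Gamma$, a finite set $Q$ of states with initial state $q_0$, and transitions of the forms $(q,\mathrm{push}\ a,q')$ and $(q,\mathrm{pop}\ a,q')$. A push appends $a$ to the queue. A pop requires $a$ to be the first letter, and removes it. A *run on* $w\in\Gamma^+$ starts in $q_0$ with queue $w$. It is *progressing* if it has infinitely many pops. Deterministic queue automata can simulate Turing machines in the standard way, by rotating the queue.

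**Lemma 4.3.** *There is a queue automaton for which the set of words that admit a progressing run is $\Sigma^1_1$-hard.*

*Proof.* By Kleene's normal form [16], there are a $\Sigma^1_1$-complete set $X$ and a decidable predicate $R$ with the following property: $n\in X$ iff some infinite sequence $k_1,k_2,\dots$ of natural numbers satisfies $R(n,k_1,\dots,k_j)$ for all $j\ge1$.

The automaton starts with $\#1^n$ and works in rounds. In round $j$ it pushes $0$, and then pushes $1^{k_j}$ in a nondeterministic loop without pops. Next it decides $R(n,k_1,\dots,k_j)$ deterministically, popping at least once and restoring the queue at the end. It halts if the answer is negative.

A run is progressing iff it completes infinitely many rounds. Such a run exists iff $n\in X$. ∎

**A Machine with Absence Tests.** From $\mathcal A$ we define a machine $\mathcal M$ with control states $S=Q\cup\{\hat q\mid q\in Q\}$. A configuration consists of

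- a control state;
- four registers $f,l,c,n$ (front, last, cursor, new), each holding a *name*;
- a finite set of *cells* $(u,a,v)$, where $a\in\Gamma$, $u$ and $v$ are names, and $u$ is called the *source*;
- a finite binary relation $E$ on names.

One step executes an instruction, as follows. If the instruction *reads*, it chooses any cell $(u,a,v)$ with the prescribed letter $a$. It can proceed only if none of the pairs that it *tests* belongs to $E$. It then takes a fresh name $z$, *writes* a pair into $E$ or writes a cell, and finally updates the registers and the state. The instructions are:

| Instruction | For each | States | Reads | Tests | Writes | Updates |
|---|---|---|---|---|---|---|
| Pop | $(q,\mathrm{pop}\ a,q')$ | $q\to q'$ | $(u,a,v)$ | $(u,u),(v,v),(f,u)$ | pair $(f,f)$ | $f:=v$ |
| Push | $(q,\mathrm{push}\ a,q')$ | $q\to\widehat{q'}$ | none | none | cell $(l,a,z)$ | $c:=f,\ n:=z$ |
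| Scan | $q\in Q,\ a\in\Gamma$ | $\hat q\to\hat q$ | $(u,a,v)$ | $(u,u),(v,v),(c,u),(u,c)$ | pair $(c,n)$ | $c:=v$ |
| Done | $q\in Q$ | $\hat q\to q$ | none | $(c,l),(l,c)$ | pair $(c,n)$ | $l:=n$ |

On $w=a_1\cdots a_m$, the machine starts in $q_0$ with distinct names $\nu_0,\dots,\nu_m$. Its cells are $(\nu_{k-1},a_k,\nu_k)$ for $k\in[m]$, its relation is $E=\{(\nu_k,\nu_{k'})\mid k<k'\}$, and its registers are $f=c=n=\nu_0$ and $l=\nu_m$.

Intuitively, $(u,u)\in E$ means that $u$ has left the queue, while any two distinct names in the queue are related by $E$. The absence of the tested pairs therefore certifies an equality. After a push, the machine has to walk through the entire queue and relate every name to the new one before it can continue.

We say that a step of a run *tests a name* if that name belongs to one of the pairs it tests. The next lemma is proved in Appendix A.

**Lemma 4.4.** *Consider runs on a word $w\in\Gamma^+$.*

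1. *If $\mathcal A$ has a run of length $N$, then $\mathcal M$ has one of length at least $N$. If $\mathcal M$ has an infinite run, then so does $\mathcal A$.*
2. *If $\mathcal A$ has a progressing run, then $\mathcal M$ has an infinite run that tests each name finitely often.*
3. *If $\mathcal M$ has an infinite run that tests $(u,u)$ finitely often for each source $u$ of a cell, then $\mathcal A$ has a progressing run.*

**The Set of TGDs.** The variable $o$ will always be mapped to a dummy constant $\star$. Let $\bar x=(f,l,c,n)$, $\bar t=(t_p)_{p\in S}$ and $\bar v=(v_a)_{a\in\Gamma}$. We write $\langle z\rangle_p$ for the $S$-indexed tuple with $z$ at index $p$ and $o$ elsewhere (or $\star$ elsewhere, in an instance). The $\Gamma$-indexed tuple $\langle z\rangle_a$ is defined likewise.

The set $\Sigma_{\mathcal A}$ contains

$$\mathrm{State}(o,\bar t,\bar x),\ \mathrm{Cell}(u,\bar v)\ \to\ \mathrm{Pair}(o,\bar t,\bar x,u,\bar v)\tag{R1}$$

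$$\mathrm{Cell}(u,\bar v)\ \to\ E(u,u)\tag{R2}$$

and a group of TGDs for each instruction $\iota$. Suppose that $\iota$ leads from $p$ to $p'$. We use the following notation.

- If $\iota$ reads the letter $a$, we identify $v$ with $v_a$ and put $\bar y=(\bar x,u,v_a)$. Otherwise $\bar y=\bar x$.
- The pairs $(y_1,y'_1),\dots,(y_k,y'_k)$ are the tests of $\iota$, and $(y_0,y'_0)=(s,s)$ for a new variable $s$.
- The tuple $\bar x'$ lists the updated registers. Its entries belong to $\bar y$ or equal $z$.
- The atom $W_\iota$ is $E(f,f)$, $E(c,n)$ or $\mathrm{Cell}(l,\langle z\rangle_a)$, according to what $\iota$ writes.

The group for $\iota$ is:

$$\mathrm{Pair}(o,\bar t,\bar x,u,\bar v)\ \to\ A_\iota(o,t_p,\bar y),\ B^0_\iota(o,o,\bar y)\tag{R3}$$

$$A_\iota(o,t,\bar y)\ \to\ \exists s\ \mathrm{Used}(t),\ B^0_\iota(o,s,\bar y)\tag{R4}$$

$$B^j_\iota(o,s,\bar y)\ \to\ B^{j+1}_\iota(o,s,\bar y),\ F_\iota(o,s,\bar y,o,y_j,y'_j)\qquad(0\le j\le k)\tag{R5}$$

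$$B^{k+1}_\iota(o,s,\bar y)\ \to\ \exists z\,\exists e\,\exists e'\ F_\iota(o,s,\bar y,z,e,e'),\ E(e,e')\tag{R6}$$

$$F_\iota(o,s,\bar y,z,e,e')\ \to\ \mathrm{State}(o,\langle z\rangle_{p'},\bar x'),\ W_\iota\tag{R7}$$

Clearly $\Sigma_{\mathcal A}\in\mathsf{SL}^{\times}$. For $w=a_1\cdots a_m$, the database $D_w$ has the distinct constants $\star,t_0,\nu_0,\dots,\nu_m$, and consists of

$$\mathrm{State}(\star,\langle t_0\rangle_{q_0},\nu_0,\nu_m,\nu_0,\nu_0),\qquad \mathrm{Used}(\star),\qquad E(\star,\star),$$

$$\mathrm{Cell}(\nu_{k-1},\langle\nu_k\rangle_{a_k})\ \text{ for }k\in[m],\qquad E(\nu_k,\nu_{k'})\ \text{ for }0\le k<k'\le m.$$

Only (R4) and (R6) invent nulls. The first ensures that a configuration is continued only once, and the second performs the absence tests.

**Lemma 4.5.** *On every instance of a derivation of $D_w$ w.r.t. $\Sigma_{\mathcal A}$, the following hold.*

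1. *A trigger of (R4) with assignment $h$ is active iff $\mathrm{Used}(h(t))$ is absent.*
2. *A trigger of (R6) with assignment $h$ is active iff it has not been applied and $E(h(y_j),h(y'_j))$ is absent for all $0\le j\le k$.*

*Proof.* (1) The body atom was produced by (R3), together with $h(B^0_\iota(o,o,\bar y))$. So the second head atom of (R4) can always be matched by $s\mapsto\star$.

(2) The body atom was produced by the chain of TGDs (R5). Hence the atoms $h(F_\iota(o,s,\bar y,o,y_j,y'_j))$ are present for all $0\le j\le k$. Until the trigger is applied, these are the only $F_\iota$-atoms that begin with $h(o,s,\bar y)$. The head is therefore satisfied iff the last two arguments of one of them form an $E$-atom. ∎

The auxiliary atoms with $\star$ have consequences of their own. Through (R7), they produce $E$-atoms that $\mathcal M$ never writes. These extra atoms can disable steps, but they cannot enable a wrong one. Moreover, a valid derivation can postpone them until the names involved are no longer needed. The next two lemmas, proved in Appendices B and C, make this precise.

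**Lemma 4.6.** *If $D_w$ has an infinite derivation w.r.t. $\Sigma_{\mathcal A}$, then $\mathcal M$ has an infinite run on $w$. If the derivation is valid, then this run tests $(u,u)$ finitely often for each source $u$ of a cell.*

**Lemma 4.7.** *If $\mathcal M$ has a run of length $N$ on $w$, then $D_w$ has a derivation w.r.t. $\Sigma_{\mathcal A}$ with at least $N$ steps. If $\mathcal M$ has an infinite run on $w$ that tests each name finitely often, then $D_w$ has an infinite valid derivation.*

*Proof of Theorem 4.1.* Membership in $\Pi^1_1$ holds for arbitrary TGDs [5, Lemma 12]. By Lemmas 4.4, 4.6 and 4.7, we have $\Sigma_{\mathcal A}\notin\mathsf{CT}^{\mathsf r}_{D_w}$ iff $\mathcal A$ has a progressing run on $w$. Take $\Sigma^\star=\Sigma_{\mathcal A}$ for the automaton of Lemma 4.3. ∎

*Proof of Theorem 4.2.* Take $\Sigma^\dagger=\Sigma_{\mathcal A}$ for a deterministic $\mathcal A$ with an undecidable halting problem. Suppose that $\mathcal A$ halts on $w$ after $N$ steps. By Lemmas 4.4(1) and 4.6, all derivations of $D_w$ are finite. By Lemmas 4.4(1) and 4.7, one of them has at least $N$ steps, and it extends to a valid derivation with at least $N$ atoms.

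If the statement failed for some $g$, then $\mathcal A$ would halt on $w$ iff it halted within $g(D_w)$ steps. This would decide the halting problem. ∎

The lower bound survives two common changes of the setting. A derivation is *Datalog-first* if it applies a non-full TGD only when no full TGD has an active trigger.

**Corollary 4.8.** *The following problems are $\Pi^1_1$-complete.*

1. *For a suitable fixed sticky set: are all valid Datalog-first derivations of a given database finite?*
2. *Given a sticky set $\Sigma$ and a schema $\mathbf S\subseteq\mathsf{sch}(\Sigma)$: is $\Sigma\in\mathsf{CT}^{\mathsf r}_D$ for all databases $D$ over $\mathbf S$?*

*Proof.* In both cases the complement asserts the existence of an infinite sequence with an arithmetical property, which gives membership.

(1) Add one argument to each predicate of $\Sigma^\star$. Fill it with a new variable in each body atom, with a new existential variable in each head atom, and with $\star$ in the database. Deleting this argument preserves and reflects activeness, so the valid derivations of the two sets correspond. The new set repeats no body variable. It has no full TGD, so all its derivations are Datalog-first.

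(2) Add to $\Sigma^\star$ the TGD $\mathrm{Start}(x)\to\exists\bar z\,D_w(\bar z)$, where $D_w(\bar z)$ is $D_w$ with its constants replaced by distinct variables. Let $\mathbf S=\{\mathrm{Start}\}$. On a non-empty database over $\mathbf S$, the first step creates a copy of $D_w$, and the new TGD is satisfied from then on. ∎

## 5 Single-Head Sticky TGDs

With one head atom the situation changes completely: a single deep null is enough to produce an infinite derivation. Fix $\Sigma\in\mathsf S_1$. In this section, $w=\mathsf{ar}(\Sigma)$, and $b$ is the largest number of atoms in a body.

**Stages.** Let $K_0\subseteq K$ be finite sets of terms. A map on terms is *admissible* if it fixes $K$ pointwise and sends no term outside $K_0$ into $K_0$. It may move constants outside $K$. An atom $\alpha$ *generalizes* $\beta$ if an admissible map sends $\alpha$ to $\beta$.

Two tuples of atoms have the same *$K$-type* if a permutation of the terms that fixes $K$ pointwise maps one to the other. Generalization is transitive, and depends only on the $K$-types of the two atoms.

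**Definition 5.1.** A *stage* from $\alpha_0$ to $\alpha_n$, where $n\ge1$, consists of atoms $\alpha_0,\dots,\alpha_n$, a chosen position $\pi_i$ in each $\alpha_i$, and $n$ *steps*. Step $i$ consists of a TGD $\sigma_i\in\Sigma$, an atom $\mu_i\in\mathsf{body}(\sigma_i)$, and an assignment $h_i$ of all variables of $\sigma_i$, such that $h_i(\mu_i)=\alpha_{i-1}$ and $h_i(\mathsf{head}(\sigma_i))=\alpha_i$. The images of the other body atoms are the *side atoms* of the step.

We list the atoms in the order $\alpha_0$, side atoms of step 1, $\alpha_1$, and so on. A term is *new* in an entry of this list if it occurs in no earlier entry. For each $i\in[n]$ we require:

- **(S1)** The variable at $\pi_{i-1}$ in $\mu_i$ is a frontier variable. The variable at $\pi_i$ in $\mathsf{head}(\sigma_i)$ is this same variable if $i<n$, and is existential if $i=n$.
- **(S2)** $h_i$ sends every variable that is repeated in $\mathsf{body}(\sigma_i)$ into $K_0$.
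- **(S3)** $h_i$ sends the existential variables to distinct new terms outside $K$.
- **(S4)** No $\alpha_j$ with $j<i$ *blocks* step $i$, that is, equals the image of $\mathsf{head}(\sigma_i)$ under an assignment that agrees with $h_i$ on $\mathsf{fr}(\sigma_i)$.

For a set $\mathcal T$ of $K$-types, the stage is *$\mathcal T$-generic* if every side atom has its $K$-type in $\mathcal T$, and all its terms outside $K$ are new.

By (S1), the term at position $\pi_0$ of $\alpha_0$ is a frontier value in every step. We need three lemmas, which are proved in Appendix D. The first says that a stage can be replayed on more general atoms.

**Lemma 5.2.** *Consider a stage from $\alpha$ to $\beta$, and let $\gamma$ generalize $\alpha$. Process its steps in order, starting from $\gamma$. Replace each side atom by any atom that generalizes it and whose terms outside $K$ are new. Give the existential variables any distinct new values outside $K$. For all such choices, the same TGDs, atoms $\mu_i$ and positions form a stage from $\gamma$ to an atom that generalizes $\beta$.*

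The second says that generic stages can be shortened. Let
$$N(k)=w\cdot 2^{|\mathsf{sch}(\Sigma)|^2\cdot(k+2w)^{2w}}.$$

**Lemma 5.3.** *If there is a $\mathcal T$-generic stage from $\alpha$ to $\beta$, then there is one with at most $N(|K|)$ steps from $\alpha$ to an atom of the same $K$-type as $\beta$, with the same first and last positions.*

The third supplies side atoms. A $K$-type is *$m$-abundant* in an instance $J$ if $J$ has atoms $\gamma_1,\dots,\gamma_m$ of this type such that $\gamma_i$ and $\gamma_j$ share no term outside $K$ when $i\ne j$. If the type involves only terms of $K$, these atoms coincide.

**Lemma 5.4.** *From $\Sigma$ and programs for total functions $M,T:\mathbb N\to\mathbb N_{>0}$, one can compute a number $r$ with the following property. For all instances $J_0\subseteq\dots\subseteq J_r$ over $\mathsf{sch}(\Sigma)$ and every set $K_0$ of at most $w$ terms, there are a finite set $K\supseteq K_0$ and indices $a$ and $a'=a+T(|K|)\le r$ such that:*

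1. *Every term of $K$ that occurs in $J_{a'}$ occurs in $J_a$.*
2. *Every atom of $J_{a'}$ is generalized by an atom whose $K$-type is $M(|K|)$-abundant in $J_a$.*

Let $\mathsf d(\Sigma)$ be the number $r$ that Lemma 5.4 computes for
$$M(k)=w\,(1+b\,N(k))+1,\qquad T(k)=w\,|\mathsf{sch}(\Sigma)|\,(k+w)^w+1.$$

**Proposition 5.5.** *Let $\Sigma\in\mathsf S_1$. If some derivation of $D$ w.r.t. $\Sigma$ contains a null of depth greater than $\mathsf d(\Sigma)$, then $D$ has an infinite derivation w.r.t. $\Sigma$.*

*Proof.* Let $r=\mathsf d(\Sigma)$, and let $\delta$ be a derivation with a null of depth $r+1$.

*Extracting a path.* A null of depth $j+1\ge2$ is invented by a trigger that maps some frontier variable to a null $t$ of depth $j$. Choose an occurrence of that variable in the body. This gives an atom with a position that holds $t$. Consider the step of $\delta$ that added this atom. If its head has a frontier variable at that position, choose a body occurrence of this variable and continue. Otherwise, we have reached the atom in which $t$ was invented.

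Starting from the null of depth $r+1$, we obtain atoms $\beta_0,\dots,\beta_r$, each with a chosen position that holds a null invented in it. For $m\in[r]$, we also obtain a sequence $L_m$ of steps of $\delta$ that leads from $\beta_{m-1}$ to $\beta_m$. It satisfies (S1) by construction, and (S4) because its triggers were active.

Let $K_0$ be the set of values of repeated body variables in $L_1,\dots,L_r$, so that (S2) holds. Such a variable is unmarked. It therefore occurs in the head, and the body atom $\mu$ of the next step has an unmarked variable at one of its positions. By induction along the path, its value occurs in $\beta_r$. Hence $|K_0|\le w$.

*Finding a repetition.* Let $J_m$ be the instance of $\delta$ just before $\beta_m$ is added. Lemma 5.4 provides $K$, $a$ and $a'$. Put $k=|K|$, and let $\mathcal T$ be the set of $K$-types that are $M(k)$-abundant in $J_a$.

Let $a<m<a'$. The nulls invented in $L_m$ occur in $J_{a'}$ but not in $J_a$, so they lie outside $K$. Thus $L_m$ satisfies (S3) and is a stage. Its side atoms belong to $J_{a'}$, so they are generalized by atoms with types in $\mathcal T$. Apply Lemma 5.2 with fresh copies of these types, and then Lemma 5.3. This gives a $\mathcal T$-generic stage $G_m$ with at most $N(k)$ steps, from $\beta_{m-1}$ to a generalization of $\beta_m$.

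By the choice of $T$, there are $a\le i<j<a'$ such that $\beta_i$ and $\beta_j$ have the same $K$-type and the same chosen position.

*Pumping.* Call a finite derivation of $D$ *ready at $m$* if

- its result contains $J_a$, and
- its last step adds an atom $\gamma$ that generalizes $\beta_m$, and invents the null that $\gamma$ has at the chosen position of $\beta_m$.

The prefix of $\delta$ that ends with $\beta_j$ is ready at $j$, and being ready at $j$ is the same as being ready at $i$. It suffices to show that, for $i<m\le j$, a derivation that is ready at $m-1$ has a proper extension that is ready at $m$.

Apply Lemma 5.2 to $G_m$ and the last atom $\gamma$. For the existential variables, use fresh nulls outside $K$. For each side atom, use an atom *of $J_a$* with the same $K$-type whose terms outside $K$ are new in the stage being built. Such an atom exists: the stage has at most $w(1+bN(k))<M(k)$ terms, and each term outside $K$ excludes at most one of the $M(k)$ witnesses of abundance.

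Now apply the steps of the resulting stage in order. Each is a trigger on the current instance. Let $t$ be the null at the chosen position of $\gamma$. By (S1), $t$ is a frontier value of each step, so an atom that satisfies the head of the step must contain $t$. The only atoms that contain $t$ are $\gamma$ and the atoms added after it. By (S4), none of these blocks the step. So all the triggers are active, and the extended derivation is ready at $m$. ∎

**Characterizing Non-Uniform Termination.** Proposition 5.5 yields the following characterization.

**Theorem 5.6.** *There are computable functions $\mathsf d,f:\mathsf S_1\to\mathbb N$ such that, for every database $D$ and every $\Sigma\in\mathsf S_1$, the following are equivalent:*

1. $\Sigma\in\mathsf{CT}^{\mathsf r}_D$.
2. *In every derivation of $D$ w.r.t. $\Sigma$, all terms have depth at most $\mathsf d(\Sigma)$.*
3. *The result of every derivation of $D$ w.r.t. $\Sigma$ has at most $(|D|+1)^{f(\Sigma)}$ atoms.*

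*Proof.* The implication (1)⇒(2) follows from Proposition 5.5 and Theorem 3.3. The implication (3)⇒(1) holds because each step adds an atom.

For (2)⇒(3), assume $D\neq\emptyset$. Let $n_i$ be the number of terms of depth at most $i$ in a derivation, and let $e$ be the number of existential variables of $\Sigma$. A TGD is applied at most once for each tuple of frontier values. Hence $n_0\le w|D|$ and $n_{i+1}\le n_i+e\,n_i^w$. The result has at most $|\mathsf{sch}(\Sigma)|\cdot n_{\mathsf d(\Sigma)}^w$ atoms, and a suitable $f(\Sigma)$ can be computed from these inequalities. ∎

The polynomial bound cannot be replaced by a linear one as in [2], because of the TGD $P(x),P(y)\to R(x,y)$.

**Complexity.** The size bound gives a decision procedure whose data complexity is optimal.

**Theorem 5.7.** *$\mathsf{ChTrm}^{\mathsf r}(\mathsf S_1)$ is decidable, and it is coNP-complete in data complexity.*

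By Theorem 5.6, $\Sigma\notin\mathsf{CT}^{\mathsf r}_D$ iff there is a derivation with $(|D|+1)^{f(\Sigma)}+1$ steps. This can be decided by exhaustive search, and in NP when $\Sigma$ is fixed. The lower bound is proved in Appendix E.

## 6 The Semi-Oblivious Chase

For the semi-oblivious chase, the number of head atoms makes no difference.

**Theorem 6.1.** *There are computable functions $\mathsf d',f':\mathsf S\to\mathbb N$, and one can compute from $\Sigma\in\mathsf S$ a union of conjunctive queries (UCQ) $Q_\Sigma$, such that the following are equivalent for every database $D$:*

1. *$\mathsf{chase}(D,\Sigma)$ is finite.*
2. *All terms of $\mathsf{chase}(D,\Sigma)$ have depth at most $\mathsf d'(\Sigma)$.*
3. *$|\mathsf{chase}(D,\Sigma)|\le(|D|+1)^{f'(\Sigma)}$.*
4. *$D$ does not satisfy $Q_\Sigma$.*

*In particular, $\mathsf{ChTrm}^{\mathsf{so}}(\mathsf S)$ is decidable, and it is in $\mathrm{AC}_0$ in data complexity.*

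*Proof.* We use the standard decomposition of heads. Replace each TGD $\sigma=\phi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$ by
$$\phi(\bar x,\bar y)\to\exists\bar z\,H_\sigma(\bar x,\bar z)\qquad\text{and}\qquad H_\sigma(\bar x,\bar z)\to\alpha\quad\text{for each }\alpha\in\psi,$$
where $H_\sigma$ is a new predicate. Call the resulting set $\Sigma'$.

Let $U$ consist of all copies in $\Sigma'$ of the body variables that are unmarked in $\Sigma$. Each $x\in U$ occurs in the head of its TGD. Moreover, every body atom of $\Sigma'$ with that head's predicate has a variable of $U$ at one of the positions of $x$. So no variable of $U$ is marked, and $\Sigma'\in\mathsf S_1$.

A trigger of the first new TGD is active iff no $H_\sigma$-atom has its frontier values. Hence every valid derivation of $D$ w.r.t. $\Sigma'$ produces $\mathsf{chase}(D,\Sigma)$, with the same depths, together with one $H_\sigma$-atom for each semi-oblivious application of $\sigma$. Thus (1) is equivalent to $\Sigma'\in\mathsf{CT}^{\mathsf r}_D$. By Theorem 5.6, (1) implies (2) and (3) with $\mathsf d'(\Sigma)=\mathsf d(\Sigma')$ and $f'(\Sigma)=f(\Sigma')$. Each of (2) and (3) clearly implies (1).

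Finally, (2) fails iff there is a chain of $\mathsf d'(\Sigma)+1$ atoms with predicates $H_\sigma$, for non-full TGDs $\sigma$, in which an existential argument of each atom is a frontier argument of the next. This condition is a UCQ $q$. Sticky sets are effectively UCQ-rewritable [4]: one can compute a UCQ that holds in $D$ iff $D$ and $\Sigma'$ entail $q$, that is, iff $q$ holds in the result of a valid derivation. This rewriting is $Q_\Sigma$. ∎

## 7 Conclusions

For the semi-oblivious chase, and for the restricted chase with single-head TGDs, stickiness forces a terminating chase to have bounded depth and polynomial size. With two head atoms, one Cartesian product makes non-uniform restricted chase termination as hard as it is for arbitrary TGDs.

Two questions remain. The first is uniform termination for multi-head sticky sets over the full schema. Our reduction does not address it, because it needs a database that holds exactly one well-formed configuration. The second is the combined complexity of the decidable cases. Our function $\mathsf d$ is computed by a proof search, and we have no elementary bound on it.

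## Appendix A. Proof of Lemma 4.4

Consider a configuration whose cells are $(\nu_{k-1},a_k,\nu_k)$ for $k\in[m]$, with distinct names $\nu_0,\dots,\nu_m$. Suppose that $f=\nu_i$, and that $(\nu_k,\nu_k)\in E$ for all $k<i$. We distinguish two kinds of such configurations.

- It is *stable* if its state is some $q\in Q$, $l=\nu_m$, and for $i\le k,k'\le m$ we have $(\nu_k,\nu_{k'})\in E$ iff $k<k'$. It represents the configuration $(q,a_{i+1}\cdots a_m)$ of $\mathcal A$.
- It is *scanning* if its state is some $\hat q$, $i<m$, $l=\nu_{m-1}$, $n=\nu_m$, and $c=\nu_j$ with $i\le j\le m$. The condition on $E$ is as before, except that for $i\le k\le m$ we have $(\nu_k,\nu_m)\in E$ iff $k<j$.

The initial configuration is stable. In both kinds, a cell with source $\nu_k$ passes the tests $(u,u)$ and $(v,v)$ iff $k\ge i$.

In a stable configuration, the test $(f,u)$ further forces $k=i$. So Pop is possible exactly when the queue starts with its letter, and it leads to the stable configuration that represents the successor. Push leads to a scanning configuration with one more cell and with $j=i$.

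In a scanning configuration with $j<m$, the tests $(c,u)$ and $(u,c)$ force $k=j$. So Scan is possible, and it yields the scanning configuration with $j+1$. If $j=m$, then Scan fails the test $(u,c)$. Done fails the test $(c,l)$ if $j<m-1$, and the test $(l,c)$ if $j=m$. If $j=m-1$, it succeeds and yields the stable configuration that represents the completed push.

Thus every transition of $\mathcal A$ can be simulated, and after a Push the machine either completes the simulation or gets stuck within finitely many steps. This proves (1).

For (2), a step taken with $f=\nu_i$ tests only names $\nu_k$ with $k\ge i$. When a progressing run is simulated, $i$ tends to infinity.

For (3), suppose that an infinite run of $\mathcal M$ has finitely many Pop steps. Then $f$ is eventually a fixed name $\nu_i$, and infinitely many pushes are completed afterwards. After the first of them the queue is non-empty. Each later Push is therefore followed by a Scan that reads the cell with source $\nu_i$ and tests $(\nu_i,\nu_i)$. So a run as in (3) has infinitely many Pop steps, and it simulates a progressing run. ∎

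## Appendix B. Proof of Lemma 4.6

Consider any derivation of $D_w$ w.r.t. $\Sigma_{\mathcal A}$. Call $t_0$ and the nulls invented for $z$ in (R6) *tokens*. Call the nulls invented for $s$ in (R4) *tickets*. We refer to positions by the variables displayed in the TGDs. The following facts hold by induction on the derivation.

- **(I1)** The positions $\bar t$ of $\mathrm{State}$ and $\mathrm{Pair}$, the position $t$ of $A_\iota$, and the position $z$ of $F_\iota$ hold only tokens and $\star$. The position $s$ of $B^j_\iota$ and $F_\iota$ holds only tickets and $\star$.
- **(I2)** A ticket invented in $B^0_\iota(\star,s,\bar y)$ occurs at position $s$ only in atoms with the same $\iota$ and the same values $\bar y$.
- **(I3)** A token invented in an $F_\iota$-atom occurs at position $z$ of no other atom. Hence the only $\mathrm{State}$-atom that can have it among $\bar t$ is the one that (R7) derives from this atom. For $t_0$, the only such atom is the one in $D_w$.

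Say that an application of (R4) *spends* its value of $t$, and that an application of (R6) spends its value of $s$. By Lemma 4.5 and the facts $\mathrm{Used}(\star)$ and $E(\star,\star)$, the constant $\star$ is never spent. A token is spent at most once, because spending it adds its $\mathrm{Used}$-atom. A ticket is spent at most once, by (I2).

So (R4) exchanges an unspent token for a new ticket, and (R6) exchanges an unspent ticket for a new token. Initially there is one token and no ticket. Hence the applications of (R4) and (R6) alternate, and they produce a single sequence $t_0,s_1,t_1,s_2,t_2,\dots$. Let $\iota_i$ and $\bar y_i$ be the instruction and the values that belong to $s_i$ by (I2).

We claim that the applications of (R6) form a run of $\mathcal M$, whose $i$-th step executes $\iota_i$ with the values $\bar y_i$ and the fresh name $t_i$. Assume this for the first $i-1$ steps, and consider the $i$-th application.

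*State and registers.* The ticket $s_i$ was invented from $A_{\iota_i}(\star,t_{i-1},\bar y_i)$. By (R3) and (R1), this atom stems from a $\mathrm{State}$-atom that has $t_{i-1}$ at the index of the source state of $\iota_i$. By (I3), that atom describes the state and the registers reached after $i-1$ steps. So $\iota_i$ starts in the correct state, with the correct registers.

*Tests.* The same argument shows that (R7) has been applied for each earlier step. Hence all pairs and cells of the current configuration of $\mathcal M$ are present as atoms. By Lemma 4.5(2), no pair tested by $\iota_i$ is present as an $E$-atom. So none of these pairs belongs to the relation $E$ of $\mathcal M$.

*The cell that is read.* Suppose that $\iota_i$ reads $(u,a,v)$. By (R1), the instance has an atom $\mathrm{Cell}(u,\bar v)$ with $v_a=v$. Since $(v,v)$ is tested, $v\ne\star$. The $F$-atoms produced by (R5) have $\star$ at position $z$, so they yield only atoms of the form $\mathrm{Cell}(u,\star,\dots,\star)$. Our atom therefore comes from $D_w$ or from an earlier Push step, and $(u,a,v)$ is a cell of $\mathcal M$.

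This proves the claim. An infinite derivation invents infinitely many nulls, since finitely many terms admit only finitely many atoms. Its run is therefore infinite.

Finally, let the derivation be infinite and valid, and let $u$ be the source of a cell of the run. The corresponding $\mathrm{Cell}$-atom appears at some point, and (R2) forces $E(u,u)$ to appear as well. By Lemma 4.5(2), no later step tests $(u,u)$. ∎

## Appendix C. Proof of Lemma 4.7

Fix a finite or infinite run of $\mathcal M$ on $w$, and identify its $i$-th fresh name with a null $t_i$. We build a derivation with one round for each step of the run.

A term of the current instance is *retired at $i$* if it differs from $t_i$ and is not tested by any step after the $i$-th. A retired term stays retired. The constant $\star$, the tickets, and the values of $e,e'$ are not names of the run, so they are retired as soon as they exist.

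Round $i\ge1$ has two parts.

1. Apply (R1), (R3), (R4), the chain (R5), (R6) and (R7) for the instruction and the values of step $i$. Start from the $\mathrm{State}$-atom with token $t_{i-1}$, continue after (R4) with the new ticket, and apply (R7) to the atom produced by (R6). In (R1), use the cell that is read, or any $\mathrm{Cell}$-atom if the instruction does not read. Skip a trigger of a full TGD if it is already satisfied.
2. As long as possible, apply active triggers of full TGDs that involve only terms retired at $i$. This stops, because no terms are invented.

We show by induction that the rounds can be carried out, and that the following hold after round $i$ (for $i=0$, in $D_w$).

- The $\mathrm{State}$-atom with token $t_i$ for the current configuration of $\mathcal M$ is present, and so are the atoms for its cells.
- The $\mathrm{Used}$-atoms are exactly those for $\star,t_0,\dots,t_{i-1}$.
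- Every $E$-atom is a pair of the current relation of $\mathcal M$, or consists of terms retired at $i$.

These statements hold in $D_w$. In round $i+1$, the trigger of (R4) is active by Lemma 4.5(1). Its new ticket occurs in no $E$-atom. A pair tested by step $i+1$ is not in the relation of $\mathcal M$, and its names are not retired at $i$, so it is not present as an $E$-atom. By Lemma 4.5(2), the trigger of (R6) is active.

The $E$-atom that (R6) adds consists of retired terms. Then (R7) adds the new $\mathrm{State}$-atom and exactly what $\mathcal M$ writes. The second part of the round adds only atoms over retired terms, and no $\mathrm{Used}$-atoms. This completes the induction, and proves the first statement of the lemma.

Now let the run be infinite, and let it test each name finitely often. Then every term is eventually retired, so every trigger of a full TGD is eventually satisfied. By (I1), a trigger of (R4) maps $t$ to $\star$ or to some $t_i$, and so it eventually becomes inactive. By (I1) and (I2), a trigger of (R6) either maps $s$ to $\star$, and is then never active, or is the trigger applied in some round. Hence the derivation is valid. ∎

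## Appendix D. Proofs of Lemmas 5.2, 5.3 and 5.4

### Proof of Lemma 5.2

We use primes for the stage under construction, so that $\alpha'_0=\gamma$. We maintain an admissible map $g$ that sends every atom listed so far to its counterpart in the given stage. For $\gamma$, such a map exists by assumption.

Consider step $i$. The terms outside $K$ of each chosen side atom are new, so we can redefine $g$ on them to send this atom to its counterpart.

Define $h'_i$ on the body variables by matching $\mu_i$ with $\alpha'_{i-1}$, and the other body atoms with the chosen side atoms. This is consistent. Indeed, a repeated variable has a value $c\in K_0$ under $h_i$, and $c$ is its own only preimage under $g$. So all occurrences of the variable receive the value $c$, which also gives (S2).

Next, let $g$ send the chosen value of each existential variable to its value under $h_i$. The latter lies outside $K$ by (S3), so $g$ stays admissible. We now have $g\circ h'_i=h_i$, and hence $g(\alpha'_i)=\alpha_i$.

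Conditions (S1) and (S3) hold by construction. If $\alpha'_j$ blocked step $i$, then composing with $g$ would show that $\alpha_j$ blocks step $i$ of the given stage. So (S4) holds. Finally, $g(\alpha'_n)=\beta$. ∎

### Proof of Lemma 5.3

For $0\le i<n$, let the *state* at $i$ consist of $\pi_i$ and the set of $K$-types of the pairs $(\alpha_j,\alpha_i)$ with $j\le i$. There are at most $N(|K|)$ states. It suffices to shorten a generic stage that has the same state at two indices $i<i'<n$.

The atoms $\alpha_{i'}$ and $\alpha_i$ then have the same $K$-type. Let $\theta$ map the terms of $\alpha_{i'}$ to those of $\alpha_i$ position by position, and fix all other terms. By genericity and (S3), each term used in the steps after $i'$ lies in $K$, or lies in $\alpha_{i'}$, or is *late*, meaning that it does not occur in the list up to $\alpha_{i'}$. So $\theta$ is injective on these terms, and it does not change the side atoms of these steps.

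Delete the steps $i+1,\dots,i'$, and apply $\theta$ to the later ones. The result satisfies (S1)–(S3), is $\mathcal T$-generic, and ends in an atom of the same $K$-type as $\beta$. No blocking occurs within the prefix or within the renamed suffix.

Suppose that some $\alpha_j$ with $j\le i$ blocks a renamed step $m>i'$. Since the states are equal, there are $j'\le i'$ and a permutation $\rho$ that fixes $K$ pointwise and maps $(\alpha_j,\alpha_i)$ to $(\alpha_{j'},\alpha_{i'})$. The frontier values of the renamed step occur in $\alpha_j$, so none of them is late. Thus each has the form $\theta(c)$, where the original value $c$ lies in $K$ or in $\alpha_{i'}$. In both cases $\rho(\theta(c))=c$. Applying $\rho$, we see that $\alpha_{j'}$ blocks step $m$ of the original stage, which contradicts (S4). ∎

### Proof of Lemma 5.4

We first treat an infinite chain $J_0\subseteq J_1\subseteq\cdots$ with union $J$, by a sunflower argument in the style of [7]. We then apply compactness.

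A *pattern* is an atom whose arguments are terms and variables. An atom of $J$ *matches* a pattern $P$ if it arises from $P$ by substituting for the variables distinct terms that occur neither in $K_0$ nor in $P$. The pattern is *good* if it has an infinite sequence of matches whose sets of substituted terms are pairwise disjoint. In particular, a pattern without variables is good iff it belongs to $J$.

*Claim.* For every pattern $P$, there are finitely many good patterns such that each match of $P$ matches one of them.

We use induction on the number of variables. There is nothing to prove if $P$ is good or has no match, which covers the patterns without variables. Otherwise, a greedy choice of pairwise disjoint matches stops after finitely many. Their substituted terms form a finite set $H$ that meets the substituted terms of every match. So each match of $P$ also matches a pattern obtained from $P$ by replacing one variable with a term of $H$. There are finitely many such patterns, and the induction hypothesis applies to them. This proves the claim.

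Every atom of $J$ matches a pattern whose terms lie in $K_0$, and there are finitely many of these up to the names of variables. By the claim, finitely many good patterns cover $J$. Let $K$ consist of $K_0$ and the terms of these good patterns.

For each of these patterns, all but finitely many of its disjoint matches substitute only terms outside $K$. These matches have a common $K$-type, and they generalize every match of the pattern. Choose $a$ so large that $J_a$ contains $M(|K|)$ of them for each pattern, and contains every term of $K$ that occurs in $J$. Then (1) and (2) hold for $a$ and $a'=a+T(|K|)$.

To obtain a uniform $r$, take the first-order signature with a unary predicate for $K_0$, and with a copy $R_i$ of every $R\in\mathsf{sch}(\Sigma)$ for every $i\in\mathbb N$. Let $\Theta$ be the decidable set of axioms that state $|K_0|\le w$ and $R_i\subseteq R_{i+1}$.

Generalization and equality of $K$-types are conditions on the equalities among the arguments of two atoms and the elements of $K$ and $K_0$. Also, the generalizing atom in (2) can be taken from $J_a$. So, for all $a$ and $k$, we can compute a first-order sentence $\varphi_{a,k}$ stating that some $K\supseteq K_0$ of size $k$ satisfies (1) and (2) for $a$ and $a+T(k)$.

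We have shown that every countable model of $\Theta$ satisfies some $\varphi_{a,k}$. By the Löwenheim–Skolem and compactness theorems, $\Theta$ entails a finite disjunction of these sentences. By the completeness theorem, we can find such a disjunction by enumerating proofs. Let $r$ be the largest value of $a+T(k)$ among its disjuncts. A chain $J_0\subseteq\dots\subseteq J_r$ yields a model of $\Theta$ when we repeat $J_r$ forever, so $r$ has the required property. ∎

## Appendix E. Proof of the Lower Bound in Theorem 5.7

We use a variant of the problem of paths with forbidden pairs [9]. The input is a directed acyclic graph with vertices $\mathsf s$ and $\mathsf g$, together with a pair of vertices $\varphi(y)$ for each vertex $y$. A path $\mathsf s=y_0,\dots,y_n$ is *legal* if $(y_{i-1},y_i)\neq\varphi(y_j)$ for all $1\le j\le i\le n$.

It is NP-hard to decide whether a legal path reaches $\mathsf g$. Given a CNF formula, connect in series, from $\mathsf s$ to $\mathsf g$, one block for each variable and then one block for each clause.

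- A clause block has one route of two edges for each of its literal occurrences.
- A variable block has one route for each truth value. This route has a dummy inner vertex, and one more inner vertex for each literal occurrence that the value falsifies. For the latter vertex, $\varphi$ is the first edge on the route of that occurrence.

For all other vertices put $\varphi(y)=(\mathsf s,\mathsf s)$. A legal path to $\mathsf g$ exists iff the formula is satisfiable.

**The Fixed Set of TGDs.** An underscore stands for a variable that occurs only once. In an atom $G(o,g;\,k,x,y;\,z;\,m;\,\bar u)$, we call $(k,x,y)$ the *key*, $z$ the *witness*, $m$ the *tag*, and the triple $\bar u$ the *payload*. The set $\Sigma$ consists of

$$\mathrm{At}(o,g,x,z),\ V(y,p,q)\ \to\ G(o,g;\ o,p,q;\ o;\ o;\ x,y,z)\tag{T1}$$

$$G(o,g;\ \_,\_,\_;\ \_;\ o;\ x,y,z)\ \to\ G(o,g;\ z,x,y;\ o;\ g;\ o,o,o)\tag{T2}$$

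$$G(o,g;\ \_,x,y;\ \_;\ g;\ \_,\_,\_)\ \to\ \exists z\,\exists m\,\exists\bar u\ G(o,g;\ o,x,y;\ z;\ m;\ \bar u)\tag{T3}$$

$$G(o,g;\ \_,\_,y;\ z;\ \_;\ \_,\_,\_)\ \to\ \mathrm{At}(o,g,y,z)\tag{T4}$$

$$\mathrm{At}(o,g,g,z)\ \to\ C(o,g,o,z)\tag{T5}$$

$$C(o,g,\_,y)\ \to\ \exists z\ C(o,g,y,z)\tag{T6}$$

Only $o$ and $g$ are repeated in a body. They occupy the first two positions of every $\mathrm{At}$-, $G$- and $C$-atom, so they are unmarked. Hence $\Sigma\in\mathsf S_1$.

**The Database.** Let $\star$ and $1$ be constants that are not vertices. The database $D$ contains

- $\mathrm{At}(\star,\mathsf g,\mathsf s,1)$;
- $V(y,\varphi(y))$ for each vertex $y$;
- $G(\star,\mathsf g;\,\star,x,y;\,\star;\,1;\,\star,\star,\star)$ for each pair $(x,y)$ of vertices that is not an edge.

In every derivation, $o$ and $g$ are mapped to $\star$ and $\mathsf g$, and we omit these two arguments from now on. The last two entries of a key are always vertices. The atoms with tag $\star$ come from (T1), and those with tag $\mathsf g$ come from (T2). The atoms with a witness other than $\star$ come from (T3). A trigger of (T3) is active iff no atom has the key $(\star,x,y)$.

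**Correctness.** Suppose that a legal path $y_0,\dots,y_n$ reaches $\mathsf g$. Starting from $\mathrm{At}(y_{i-1},z)$ with $z\ne\star$ and from $V(y_i,\varphi(y_i))$, apply (T1)–(T4), for $i=1,\dots,n$ in turn. When (T3) is reached, the key $(\star,y_{i-1},y_i)$ is absent:

- it is not in $D$, because $(y_{i-1},y_i)$ is an edge;
- (T1) has not produced it, because the path is legal;
- (T2) has not produced it, because all values of $z$ used so far differ from $\star$;
- (T3) has not produced it, because the path repeats no edge.

So we obtain $\mathrm{At}(y_i,z')$ for a null $z'$. At the end, (T5) yields $C(\star,z)$ with $z\neq\star$, and (T6) can then be applied forever. By Theorem 3.3, $\Sigma\notin\mathsf{CT}^{\mathsf r}_D$.

For the converse, we show the following by induction on derivations. If $\mathrm{At}(y,z)$ is present and $z\ne\star$, then there is a legal path $y_0,\dots,y_n=y$ such that all keys $(\star,\varphi(y_j))$ with $j\in[n]$ are present.

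This is clear for the database atom. Any other such atom comes through (T4) from an application of (T3), at a moment when some key $(\star,x,y)$ was absent. The body atom of that application came from (T2), and has a key $(z_0,x,y)$. Hence $z_0\ne\star$. It was in turn derived from an atom with key $(\star,\varphi(y))$, which (T1) produced from $\mathrm{At}(x,z_0)$.

Apply the induction hypothesis to $\mathrm{At}(x,z_0)$ at that moment, obtaining a legal path $y_0,\dots,y_n=x$. Since the key $(\star,x,y)$ was absent, $(x,y)$ is an edge, and it differs from $\varphi(y)$ and from every $\varphi(y_j)$ with $j\in[n]$. So the path extends legally to $y$, and the required keys are present.

Now suppose that no legal path reaches $\mathsf g$. Then (T5) can produce only $C(\star,\star)$, on which (T6) is inactive. Also, (T3) is applied at most once for each pair of vertices. Every derivation thus invents finitely many nulls and is finite. Hence $\Sigma\in\mathsf{CT}^{\mathsf r}_D$ iff no legal path reaches $\mathsf g$, which proves coNP-hardness. ∎
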